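# Sell or Hold with one risk factor: Complexity and nearly optimal approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sell or hold problem, $k$ of $n$ assets are sold over two stages, and the second-stage prices are given by a list of scenarios. We study the case in which every second-stage price is a nonnegative affine function of one common random factor. We show that this case is strongly NP-hard. It has a deterministic $(1-\epsilon)$-approximation algorithm whose running time is $2^{O(\epsilon^{-1/2}\log(1/\epsilon))}$ times a polynomial, and the exponent $1/2$ is optimal under the Exponential Time Hypothesis. We also show that the worst-case ratio of the optimum to its linear programming bound is $1-\Theta(1/k)$. A randomized algorithm using polynomially many real-number operations attains the ratio $1-O(1/k)$ in expectation, while the ratio $1-k^{-1-\delta}$ is NP-hard to attain for every fixed $\delta>0$.

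## 1 Introduction

An investor has to dispose of $k$ out of $n$ indivisible assets. Asset $i$ can be sold today at a known price, or kept for a possible sale next year at a random price. Choosing today's sales to maximize expected revenue is the sell or hold problem of He, Ahmed and Nemhauser [6]. It is called DSHP when next year's prices are given as a finite list of scenarios. Suppose that all the uncertainty comes from one number $Z$, such as an index or an exchange rate, so that asset $i$ will be worth $a_i+\beta_iZ\ge 0$. This is Sharpe's single-index model [12] without asset-specific noise. We call the resulting problem *one-factor DSHP*, and we ask how much easier it is than the general problem.

He et al. [6] prove that DSHP is NP-hard, solve it in polynomial time for a constant number of scenarios, and give a $\max\{\frac12,\frac kn\}$-approximation. Goerigk, Kasperski and Zieliński [5] give a faster dynamic program for the equivalent selection problem with few scenarios. Du [3] proves hardness with three price values and suggests studying correlated prices, without fixing a model. The best approximation result we know is due to Zhou, Gu, Du and Sun [14]. Their scheme runs in $2^{O(\epsilon^{-2})}$ times polynomial time, and they exclude a fully polynomial scheme unless P = NP, even for comonotone prices. None of these hardness results restricts the rank of the price matrix. With one factor the rank is at most two.

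In a one-factor market each asset is a line in the plane. If no two lines cross within the range of $Z$, all scenarios rank the assets alike and the problem is deterministic. We show that crossings make it strongly NP-hard. However, the exponent $\epsilon^{-2}$ of [14] drops to $\epsilon^{-1/2}\log(1/\epsilon)$, and the power $1/2$ cannot be lowered unless the Exponential Time Hypothesis (ETH) fails. Moreover, the worst-case relative gap of the linear programming (LP) relaxation is $\Theta(1/k)$, however large the spread of the prices. Without the factor assumption it can be $\Omega(1/\sqrt k)$.

Section 2 gives the formulation and two lemmas. Section 3 proves the hardness results. Section 4 presents the approximation scheme. Section 5 presents a randomized rounding algorithm and a tight example.

## 2 Formulations for one-factor DSHP

### 2.1 An integer programming model

Let $r_i\ge0$ be the current price of asset $i\in[n]$. Scenario $j\in[m]$ has probability $p_j>0$ and prices $c_{ij}\ge0$. Write $\bar c_i=\sum_jp_jc_{ij}$. The formulation of [6] is

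$$
\begin{array}{lll}
\max & \sum_i r_ix_i+\sum_jp_j\sum_ic_{ij}y_{ij}\\
\text{s.t.} & \sum_ix_i+\sum_iy_{ij}=k, & j\in[m],\\
& x_i+y_{ij}\le1,\quad x_i\in\{0,1\},\quad y_{ij}\ge0, & i\in[n],\ j\in[m].
\end{array}\tag{1}
$$

The instance is *one-factor* if $c_{ij}=a_i+\beta_iz_j$. We exclude the trivial cases $k=0$, $k=n$ and $c=0$.

**Lemma 1.** *Without changing the value of any first-stage decision, a one-factor instance can be rewritten so that*
$$c_{ij}=u_i(1-z_j)+v_iz_j,\qquad u_i,v_i\ge0,\qquad 0\le z_j\le1,\qquad \sum_jp_jz_j=\tfrac12 .$$

*Proof.* Problem (1) depends on scenario $j$ only through the vector $p_jc_j$. Discard the zero vectors. The others are nonnegative and lie in a plane, so two of them, $u$ and $v$, generate their cone. Write $p_jc_j=A_ju+B_jv$ with $A_j,B_j\ge0$. If the cone is a ray, take $u=v$ and $A_j=B_j$. Rescale $u,v$ so that $\sum_jA_j=\sum_jB_j=\frac12$. Use $A_j+B_j$ as the new probability and $B_j/(A_j+B_j)$ as the new $z_j$. $\square$

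### 2.2 The LP relaxation

Let OPT and LP be the optimal values of (1) and of its relaxation. Let $q=n-k$, and let $w_i=1-x_i$ be the amount of asset $i$ held after the first stage. Write $w(A)=\sum_{i\in A}w_i$ and $C_j(t)=\{i:c_{ij}\le t\}$. A vector $w\in[0,1]^n$ is feasible when $w([n])\ge q$. An optimal second stage leaves the cheapest $q$ units unsold, so the value of $w$ is

$$F_q(w)=\sum_ir_i(1-w_i)+\sum_i\bar c_iw_i-\sum_jp_j\int_0^\infty\big(q-w(C_j(t))\big)^+dt.\tag{2}$$

We identify a set $H$ of held assets with its indicator vector.

**Lemma 2.** *Let $w$ be optimal for the relaxation of any DSHP instance, and let $\tau_j=\min\{t:w(C_j(t))\ge q\}$. Then $\sum_jp_j\tau_j\le \mathrm{LP}/k$. Also, $r_i-\bar c_i\le\mathrm{LP}/k$ whenever $w_i>0$.*

*Proof.* Let $y$ be an optimal second stage for $w$. Since prices are nonnegative, this solution remains optimal when the equations in (1) are relaxed to "$\le k$". Let $p_j\theta_j\ge0$ and $p_j\pi_{ij}\ge0$ be optimal multipliers for the two families of constraints. Then
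$$\mathrm{LP}=\sum_jp_j\Big(k\theta_j+\sum_i\pi_{ij}\Big),\qquad \theta_j+\pi_{ij}\ge c_{ij},\qquad \sum_jp_j(\theta_j+\pi_{ij})\ge r_i .$$
In particular $\sum_jp_j\theta_j\le\mathrm{LP}/k$. If $c_{ij}>\theta_j$, then $\pi_{ij}>0$ and so $y_{ij}=w_i$. Hence all $q$ unsold units lie in $C_j(\theta_j)$, and $\tau_j\le\theta_j$.

Suppose $w_i>0$. If $y_{ij}>0$, then $\theta_j+\pi_{ij}=c_{ij}$. Otherwise $\pi_{ij}=0$. In both cases $\theta_j+\pi_{ij}\le c_{ij}+\theta_j$, and averaging over $j$ gives the second claim. $\square$

## 3 Complexity of one-factor DSHP

We begin with an identity that turns revenue into counting.

**Lemma 3.** *Let $\theta_1,\dots,\theta_m$ be thresholds with $|c_{ij}-\theta_j|\ge\frac13$ for all $i,j$. Put $\rho_i=\sum_jp_j\max\{c_{ij},\theta_j\}$ and $U=\sum_i\rho_i-q\sum_jp_j\theta_j$. Every feasible $w$ satisfies*
$$F_q(w)=U-\sum_i(\rho_i-r_i)(1-w_i)-\sum_jp_j\Delta_j\tag{3}$$
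*with $\Delta_j\ge0$. If $w(C_j(\theta_j))=q$, then $\Delta_j=0$. If $w$ is binary and $w(C_j(\theta_j))\ne q$, then $\Delta_j\ge\frac13$.*

*Proof.* Let $y$ be an optimal second stage and put
$$\Delta_{ij}=y_{ij}(\theta_j-c_{ij})^++(w_i-y_{ij})(c_{ij}-\theta_j)^+,\qquad \Delta_j=\sum_i\Delta_{ij}.$$
Summing $c_{ij}y_{ij}=w_i\max\{c_{ij},\theta_j\}-(w_i-y_{ij})\theta_j-\Delta_{ij}$ gives (3). If exactly $q$ held units are below the threshold, these are the unsold units, so $\Delta_j=0$. Otherwise, for binary $w$, some asset below the threshold is sold or some asset above it is unsold. $\square$

We use the quasi-linear PCP theorem [2] together with the standard linear-size reduction to bounded occurrences [10]. They give a constant $B$ and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to *gap formulas* with at most $\nu\log^{O(1)}\nu$ clauses, with the following properties. Each clause has at most three literals, on distinct variables. Each variable occurs at most $B$ times. If the input is satisfiable, so is the output. Otherwise every assignment violates a fixed positive fraction of the output clauses.

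Give each variable $v$ of a gap formula $2B$ *ports* $(v,1),\dots,(v,2B)$. Odd ports stand for $v$ and even ports for its negation. Assign each occurrence its own port of the correct sign. The number $N$ of ports is proportional to the number of clauses.

**Proposition 1.** *From a gap formula one can construct in polynomial time a number $U=O(N^2)$ and a one-factor instance with $O(N)$ assets, $O(N)$ equally likely scenarios and prices $O(N)$, such that the following holds. If the formula is satisfiable, $\mathrm{OPT}=U$. Otherwise $\mathrm{OPT}\le U-\kappa$, where $\kappa>0$ is a constant.*

*Proof.* We express the formula by sums along three directions of a grid, as in discrete tomography [4], and then turn the grid points into price lines.

*Step 1: equations.* Introduce binary unknowns $e_o,e'_o$ for each port $o$. For each variable $v$, each $l\in[B]$ and each port $o$, with port numbers taken cyclically, impose

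$$e_{(v,2l-1)}+e_{(v,2l)}=1,\tag{4}$$
$$e'_{(v,2l)}+e'_{(v,2l+1)}=1,\tag{5}$$
$$e_o+e'_o=1.\tag{6}$$

We also impose *column equations*. For each clause, the unknowns $e_o$ of its ports and two new binary slacks sum to 3. For each unused port, $e_o$ and one new binary slack sum to 1.

A satisfying assignment gives a solution of this system. Conversely, if (4)–(6) hold at a variable, its ports encode a consistent truth value. A binary vector violating $\mu$ equations therefore gives an assignment violating at most $B\mu$ clauses. So if the formula is unsatisfiable, every binary vector violates $\Omega(N)$ equations.

*Step 2: coordinates.* We give each unknown integer coordinates $\alpha$, $\gamma$ and $\sigma=\alpha+\gamma$. Label the equations (4) by distinct integers in $[1,N]$, and let $\alpha(e_o)$ be the label of the equation containing $e_o$.

Next, label the column equations one at a time by distinct integers in $[1,4N]$, and let $\gamma(e_o)$ be the label of its column equation. Choose the labels so that the numbers $\sigma(e_o)$ are distinct. This is possible because the at most three ports of one column equation have different $\alpha$, and earlier choices exclude fewer than $N+3N$ labels. Label equation (6) by $\sigma(e_o)\le5N$.

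Label the equations (5) by distinct integers in $[5N+1,6N]$. Let $\alpha(e'_o)$ be the corresponding label and let $\sigma(e'_o)=\sigma(e_o)$. Then $\gamma(e'_o)<0$. A slack gets the $\gamma$ of its column equation and $\alpha=-4N$, so its $\sigma$ is at most 0.

All coordinates lie in $[-6N,6N]$. For $h\ge1$, each of the sets $\{\alpha=h\}$, $\{\sigma=h\}$, $\{\gamma=h\}$ is empty or is the set of unknowns of one equation. Every equation arises in this way.

*Step 3: prices.* Let $L=24N$. Each unknown becomes an asset whose price line passes through the collinear points
$$(2\alpha-L,\,-L),\qquad(\sigma,\,0),\qquad(2\gamma+L,\,L).$$
Its slope $L/(L+\gamma-\alpha)$ lies in $[\frac23,2]$. For each $h=0,\dots,6N$, create three scenarios, with factor value and threshold $(z_j,\theta_j)$ equal to
$$(2h+1-L,\,-L),\qquad(h+\tfrac12,\,0),\qquad(2h+1+L,\,L).$$
The sets $T_j$ of assets priced below these thresholds are $\{\alpha>h\}$, $\{\sigma>h\}$ and $\{\gamma>h\}$, respectively. Every price differs from its threshold by at least $\frac13$.

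Each $T_j$ is a disjoint union of the sets from Step 2. Let $D_j$ be the sum of the corresponding right-hand sides. Number the scenarios by increasing $z_j$. Within each of the three groups, $D_j$ is monotone and $O(N)$. Hence $\sum_j|D_{j+1}-D_j|=O(N)$.

*Step 4: balancing.* The polygonal path through the points $(z_j,\theta_j)$ has slopes in $[0,3]$, and $z_{j+1}-z_j\ge1$. Through the midpoint of its $j$-th segment add $|D_{j+1}-D_j|$ *balancing assets*, with slope $4$ if $D_{j+1}>D_j$ and slope $-4$ otherwise. Each crosses the path only there, and its prices differ from the thresholds by at least $\frac12$.

Thus $D_j$ plus the number of balancing assets below $\theta_j$ is the same for every $j$. Call this number $q$. Since $D_1=N$ and $|T_1|=2N$, we have $1\le q<n$. Set $k=n-q$.

Add a common integer of size $O(N)$ to all prices and thresholds to make them at least 1. With the notation of Lemma 3, set $r_i=0$ for balancing assets and $r_i=\rho_i$ for the others. Then $\mathrm{OPT}\le U=O(N^2)$.

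Given a solution of the system, hold the balancing assets and the unknowns of value 1. Exactly $q$ held assets are below each threshold, so the revenue is $U$.

Now suppose the formula is unsatisfiable, and let $H$ be any feasible held set. If $H$ omits a balancing asset, then $F_q(H)\le U-1$. Otherwise, read $H$ as a binary vector of unknowns. If an equation with label $h$ is violated, then $|H\cap T_j|\ne D_j$ for at least one of the scenarios indexed by $h-1$ and $h$ in its group. There are $\Omega(N)$ violated equations, and each scenario is counted at most twice. So $\Delta_j\ge\frac13$ for a constant fraction of the scenarios, and (3) completes the proof. $\square$

**Theorem 1.** *One-factor DSHP is strongly NP-hard, even with equally likely scenarios. Moreover, for every fixed $0<\delta<\frac12$:*

*(a) It is NP-hard to approximate within the ratio $1-k^{-1-\delta}$.*

*(b) Unless ETH fails, it has no deterministic $(1-\epsilon)$-approximation scheme whose running time is $2^{O(\epsilon^{-1/2+\delta})}$ times a polynomial in the input size.*

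*Proof.* All data in Proposition 1 have polynomially bounded numerators and denominators, which gives strong NP-hardness.

For (a), choose a price $O(N)$ that exceeds all thresholds by at least 1. Add $K=N^{\lceil2/\delta\rceil}$ *padding assets* having this price in both stages, and increase $k$ by $K$. The number $q$ does not change, and (3) gives the same additive gap $\kappa$ with the new value $U=O(Nk)$. The relative gap is $\Omega(1/(Nk))$, which exceeds $k^{-1-\delta}$ for large $N$.

For (b), apply the scheme to the unpadded instance with $\epsilon$ a sufficiently small multiple of $N^{-2}$. This decides a 3-CNF formula with $\nu$ clauses in time $2^{O(N^{1-2\delta})}\nu^{O(1)}=2^{o(\nu)}$. By the sparsification lemma [7], this contradicts ETH. $\square$

## 4 An approximation scheme

### 4.1 Aggregating scenarios

He et al. [6] merge scenarios that rank the assets in the same order. With one factor, we can merge far more at a small loss. The quadratic error below is the classical rate for piecewise linear approximation of a convex function [11]. Here one partition serves every first-stage decision, and Lemma 1 makes the error relative.

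**Proposition 2.** *For every integer $M\ge1$, the scenarios of a one-factor instance can be replaced by at most $M$ scenarios, in time polynomial in $M$ and the input size, so that the new objective satisfies*
$$(1-M^{-2})F_q(H)\le\widetilde F_q(H)\le F_q(H)$$
*for every feasible held set $H$.*

*Proof.* Apply Lemma 1, and let $z(t)$, $0\le t\le1$, be the nondecreasing quantile function of the factor $Z$. Divide $[0,2]$ into $M$ equal intervals, and let $I_1,\dots,I_M$ be their preimages under $t\mapsto t+z(t)$. Each $I_l$ of positive length becomes a scenario. Its probability is $\tilde p_l=|I_l|$, and its factor value is the mean of $z$ on $I_l$. Let $J_l$ be the interval spanned by $z(I_l)$. Then $\tilde p_l+|J_l|\le2/M$, so $\tilde p_l|J_l|\le M^{-2}$.

Fix $H$, and let $Q(z)$ be its optimal second-stage revenue at factor value $z$. This is a maximum of affine functions that are nonnegative on $[0,1]$. Each such function $f$ has slope of absolute value at most $f(0)+f(1)\le2Q(\frac12)$. Let $s_l$ be the increase in the slope of $Q$ over the interior of $J_l$. These interiors are disjoint, so $\sum_ls_l\le4Q(\frac12)$.

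On $J_l$, the convex function $Q$ lies at most $|J_l|s_l/4$ below its chord. Replacing $Z$ by its conditional means therefore decreases $\mathbb E\,Q(Z)$ by an amount between 0 and
$$\sum_l\tilde p_l|J_l|s_l/4\le M^{-2}Q(\tfrac12)\le M^{-2}\,\mathbb E\,Q(Z).$$
The last step is Jensen's inequality. The first-stage revenue is nonnegative and unchanged. $\square$

### 4.2 Solving the aggregated instance

**Algorithm 1** Approximation scheme

1. Aggregate the instance to at most $M=\lceil\sqrt{2/\epsilon}\,\rceil$ scenarios.
2. If $k<2M/\epsilon$, solve the aggregated instance by dynamic programming.
3. Otherwise, find an optimal vertex of its LP relaxation and hold every asset with $w_i>0$.

**Theorem 2.** *For $0<\epsilon\le\frac12$, Algorithm 1 is a deterministic $(1-\epsilon)$-approximation algorithm for one-factor DSHP. Its running time is $2^{O(\epsilon^{-1/2}\log(1/\epsilon))}$ times a polynomial in the input size.*

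*Proof.* In Step 2, as in [5], process the assets in turn and record for each scenario the number sold so far in the two stages together. There are at most $(k+1)^M$ states and $2^M+1$ choices per asset. This gives the stated time.

In Step 3, the feasible region is the product of the integral polytopes
$$\{(x_i,y_{i1},y_{i2},\dots)\ge0:\ x_i+y_{ij}\le1\ \text{for all } j\},\qquad i\in[n],$$
intersected with at most $M$ hyperplanes. A vertex lies in a face of the product of dimension at most $M$, so at most $M$ of the $w_i$ are fractional. Rounding them up cannot increase the integrals in (2). By Lemma 2, it loses at most the fraction $M/k\le\epsilon/2$ of the LP value.

By Proposition 2, the ratio in either case is at least $(1-\epsilon/2)^2\ge1-\epsilon$. $\square$

## 5 A $(1-O(1/k))$-approximation algorithm

**Theorem 3.** *For one-factor DSHP, a randomized algorithm finds a feasible solution with expected revenue at least $(1-O(1/k))\,\mathrm{LP}$, where the implied constant is absolute. It uses polynomially many operations on real numbers, including logarithms, exponentials, and uniform and Gaussian sampling.*

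By Lemma 2, it is enough to round $w$ with a loss of $O(\tau_j)$ in scenario $j$. This is difficult because prices may be much larger than $\tau_j$ and may span many scales. We handle the large scales by deterministic pairing and the small scales by vector balancing. For the latter we use Aden-Ali's efficient version of a theorem of Kulkarni, Reis and Rothvoss [8].

**Lemma 4** ([1, Theorem 1]). *Given vectors $f_1,\dots,f_T$ of Euclidean norm at most 1, one can sample signs $\zeta_l\in\{-1,1\}$ in linear time so that every prefix sum $\sum_{l\le t}\zeta_lf_l$ is a sum of three, possibly dependent, standard Gaussian vectors. In particular, $\mathbb E|\langle\sum_{l\le t}\zeta_lf_l,\xi\rangle|\le3\|\xi\|$ for every $t$ and $\xi$.*

### 5.1 The geometry of the thresholds

We may assume $k\ge12$. After applying Lemma 1, replace $z_j$ by $(1-\frac1k)z_j+\frac1{2k}$ and add $\mathrm{LP}/k^2$ to all $u_i,v_i$. The new prices are
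$$(1-\tfrac1k)c_{ij}+\bar c_i/k+\mathrm{LP}/k^2 .$$
The $k$ largest $\bar c_i$ sum to at most LP, so the value of every feasible solution of the relaxation changes by at most $2\,\mathrm{LP}/k$. We may therefore assume $u_i,v_i>0$ and $0<z_j<1$.

Fix an optimal $w$ and the numbers $\tau_j>0$ of Lemma 2. With logarithms to base 2, define the points
$$b_i=(\log u_i,\log v_i),\qquad P_j=\Big(\log\frac{\tau_j}{1-z_j},\ \log\frac{\tau_j}{z_j}\Big).$$
Superscripts denote coordinates. Put $\varphi_j(b)=2^{b^1-P_j^1}+2^{b^2-P_j^2}$, so that $\varphi_j(b_i)=c_{ij}/\tau_j$. We identify a region of the plane with the set of assets in it, and write $R(P)=\{b:b\le P\}$.

No $P_j$ exceeds another point $P_l$ strictly in both coordinates. Otherwise every asset of $C_l(\tau_l)$ would have $c_{ij}<\tau_j$, contradicting the minimality of $\tau_j$. Define the *height*
$$\eta(b)=\min_j\max\{b^1-P_j^1,\ b^2-P_j^2\}.$$
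It is nondecreasing in each coordinate, $\eta(b+(t,t))=\eta(b)+t$, and $\eta(P_j)=0$ for all $j$. Call an asset *low* if its height is below $-1$, *high* if it is above $1$, and *middle* otherwise. Order the middle assets by $b^1-b^2$, breaking ties once and for all.

**Lemma 5.** *Suppose $\|P-P_j\|_\infty\le1$ for some $j$.*

*(a) No high asset lies in $R(P)$.*

*(b) On low assets, $\mathbf 1_{R(P)}=\mathbf 1\{b^1\le P^1\}-\mathbf 1\{b^2>P^2\}$.*

*(c) A middle asset with $b^1-b^2\ge P^1-P^2$ lies in $R(P)$ if and only if $P^1-3<b^1\le P^1$. Any other middle asset lies in $R(P)$ if and only if $P^2-3<b^2\le P^2$.*

*Proof.* We have $|\eta(P)|\le1$, which gives (a). It also shows that no low asset exceeds $P$ in both coordinates, which gives (b). In the first case of (c), put $t=b^1-P^1$. Then $b\le P+(t,t)$, so $b\in R(P)$ exactly when $t\le0$. Also $-1\le\eta(b)\le1+t$, so $t\ge-2$. The second case is symmetric. $\square$

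We approximate the sets $C_j(t)$ in two ways. The first is coarse. Let $V_j$ consist of the low assets in $R(\lceil P_j\rceil)$ and the shortest interval of the middle order that contains all middle assets of $R(P_j)$.

**Lemma 6.** *$C_j(\tau_j)\subseteq V_j\subseteq C_j(8\tau_j)$.*

*Proof.* The first inclusion follows from $C_j(\tau_j)\subseteq R(P_j)$ and Lemma 5(a). A low asset in $V_j$ has $\varphi_j\le4$. For a middle asset $b\in V_j$, there is a middle asset $\hat b\in R(P_j)$ with $\hat b^1-\hat b^2\ge b^1-b^2$. Put $t=b^1-\hat b^1$. Then $b\ge\hat b+(t,t)$, so $t\le\eta(b)-\eta(\hat b)\le2$. Thus $b^1\le P_j^1+2$. By symmetry $b^2\le P_j^2+2$, and so $\varphi_j(b)\le8$. $\square$

The second approximation is fine. For an integer $g\ge0$, an *interval of level $g$* has the form $(l2^{-g},(l+1)2^{-g}]$ with $l\in\mathbb Z$. A *square* of level $g$ is a product of two such intervals. A *strip* of level $g$ is a product of one such interval and $\mathbb R$, in either order. Squares and strips are called *cells*, and squares of level 0 are *unit squares*.

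**Lemma 7.** *For every scenario $j$, every $\lambda\in[\frac34,1]$ and every $g\ge4$, there is a region $W=R(P)\setminus X$ with*
$$\{\varphi_j\le\lambda\}\subseteq W\subseteq\{\varphi_j<\lambda+2^{2-g}\}.$$
*Here $P\in2^{-g}\mathbb Z^2$ and $\|P-P_j\|_\infty\le1$. The set $X\subseteq R(P)$ meets $O(g)$ unit squares and is a disjoint union of $O(g2^g)$ squares of level at most $g$.*

*Proof.* Let $h=2^{-g}$. Obtain $P$ by rounding the coordinates of $P_j+(\log\lambda,\log\lambda)$ up to multiples of $h$. Then $R(P)\supseteq\{\varphi_j\le\lambda\}$. On $R(P)$, each of the two terms of $\varphi_j$ is at most $\lambda2^h\le\lambda+h$.

Let $Y$ be the union of the squares of level $g$ whose upper right corner has $\varphi_j\ge\lambda+4h$, and let $X=R(P)\cap Y$. Outside $Y$ we have $\varphi_j<\lambda+4h$. On $Y$ we have
$$\varphi_j\ge(\lambda+4h)/(1+h)\ge\lambda+2h.$$
This proves the two inclusions. It also shows that on $X$ both terms of $\varphi_j$ lie in $[h,2]$ and the larger is at least $\frac38$. So one coordinate of $b-P_j$ lies in $[-2,1]$ and the other in $[-g,1]$. Hence $X$ meets $O(g)$ unit squares.

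Split each of these unit squares recursively into four, stopping at squares that are contained in $X$ or disjoint from it. The process ends by level $g$. A square is split only if $R(P)$ or $Y$ contains a nonempty proper part of it. Since $R(P)$ is closed downward and $Y$ upward, each of them does so for at most one square of a given level on each diagonal of direction $(1,1)$. Thus $O(2^l)$ squares of level $l$ are split in each unit square. Summing over $l<g$ completes the proof. $\square$

### 5.2 A balanced coloring

Let $G=\lceil\log n\rceil+4$. For a coloring $\chi:A\to\{-1,1\}$, write $\chi(W)=\sum_{i\in A\cap W}\chi_i$.

**Lemma 8.** *For every $A\subseteq[n]$, one can sample in polynomial time a coloring $\chi$ with $\mathbb E\chi_i=0$ such that:*

*(a) $|\chi(V_j)|\le5$ for every $j$, with probability one.*

*(b) $\mathbb E|\chi(W)|=O(g^{3/2}2^{g/2})$ for every region $W$ of Lemma 7 with $g\le G$.*

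*Proof.* All assets in this proof belong to $A$. Color the high assets arbitrarily.

Pair up the low assets within each unit square, leaving at most one *low single* per square. Color the low singles by the classical argument for two permutations [13]. Match them consecutively in the order of $b^1$, and again in the order of $b^2$. The union of two matchings is bipartite, so we can give opposite colors to the ends of every edge. Every prefix in either order then has sum at most 1 in absolute value. By Lemma 5(b), the low singles contribute at most 3 in absolute value to $\chi(R(P))$ for every $P$ as in Lemma 5.

Pair up the middle assets consecutively in their order. Color the remaining one, if any, arbitrarily.

It remains to color the pairs. Give asset $i$ a vector $\psi_i$ indexed by the cells of level at most $G$. Its entry is $1/(l+1)$ for each of the three cells of level $l$ that contain $b_i$, and 0 elsewhere. At most $3n(G+1)$ coordinates are used in total. The vectors are nonnegative and $\|\psi_i\|^2\le\pi^2/2$, so $\|\psi_i-\psi_{i'}\|\le4$.

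List the low pairs first and then the middle pairs in order. Apply Lemma 4 to the vectors $(\psi_i-\psi_{i'})/4$, and color a pair $(i,i')$ with sign $\zeta$ by $(\zeta,-\zeta)$. Finally, multiply the whole coloring by an independent uniform sign, so that $\mathbb E\chi_i=0$.

For (a), the low pairs cancel because $R(\lceil P_j\rceil)$ is a union of unit squares. The low singles contribute at most 3, and an interval of middle assets contributes at most 2.

For (b), let $I$ be the set of assets in a run of consecutive pairs, and let $S$ be a disjoint union of $s$ cells of level at most $g$. Let $\xi$ have entry $l+1$ at each of these cells, where $l$ is its level, and 0 elsewhere. Then $\langle\psi_i,\xi\rangle=\mathbf 1_S(b_i)$ and $\|\xi\|\le(g+1)\sqrt s$. A run is the difference of two prefixes, so Lemma 4 gives
$$\mathbb E|\chi(I\cap S)|\le24(g+1)\sqrt s.\tag{7}$$

We bound the two terms of $\chi(W)=\chi(R(P))-\chi(X)$. High assets occur in neither. There are three kinds of contribution.

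1. *Low assets in $R(P)$.* The singles contribute at most 3. For the pairs, use Lemma 5(b). Whole unit squares cancel, so only the regions $\lfloor P^1\rfloor<b^1\le P^1$ and $P^2<b^2\le\lceil P^2\rceil$ matter. Each is a disjoint union of $O(g)$ strips of level at most $g$. By (7), the expected absolute contribution is $O(g^{3/2})$.

2. *Middle assets in $R(P)$.* Apart from at most three assets, the two cases of Lemma 5(c) form two runs of pairs. On each run, $R(P)$ coincides with a disjoint union of $O(g)$ strips of level at most $g$. Again (7) gives $O(g^{3/2})$.

3. *Assets in $X$.* By Lemma 7, $X$ contains $O(g)$ unpaired assets. For the pairs, (7) with $s=O(g2^g)$ gives $O(g^{3/2}2^{g/2})$.

Adding these bounds proves (b). $\square$

### 5.3 The rounding

We pass from colorings to a rounding one binary digit at a time, following Lovász, Spencer and Vesztergombi [9]. The regions and the classes of assets remain those defined by the original $w$.

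**Algorithm 2** LP rounding

1. Prepare the instance and compute $w$ as in Section 5.1.
2. Round each $w_i$ at random to an adjacent multiple $w'_i$ of $2^{-G}$, preserving its mean.
3. For $l=G,\dots,1$, color $A=\{i:2^lw'_i\text{ is odd}\}$ by Lemma 8, and add $2^{-l}\chi_i$ to $w'_i$ for each $i\in A$.
4. Let $H=\{i:w'_i=1\}$ and $q'=\max\{q-6,0\}$. Plan to sell $[n]\setminus H$ now, and all but the $q'$ cheapest assets of $H$ in each scenario.
5. In the stage with more planned sales, cancel the $q-q'$ cheapest ones. If this is the second stage, do so in every scenario.

*Proof of Theorem 3.* Step 3 keeps $w'$ in $[0,1]^n$, ends with a binary vector, and preserves means. So $\Pr[i\in H]=w_i$. Step 2 changes the weight of any set by at most 1. Since $\sum_l2^{-l}<1$, Lemmas 6 and 8(a) give
$$|H\cap C_j(8\tau_j)|\ge|H\cap V_j|\ge w(V_j)-6\ge q-6\tag{8}$$
for every $j$. In particular $|H|\ge q'$, so Step 4 is well defined. Similarly, Lemma 8(b) gives
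$$\mathbb E\big||H\cap W|-w(W)\big|\le d_g,\qquad d_g=O(g^{3/2}2^{g/2}),\tag{9}$$
for every region of Lemma 7 with $4\le g\le G$.

The linear terms of (2) are preserved in expectation. Therefore
$$\mathrm{LP}-\mathbb E F_{q'}(H)=\sum_jp_j\int_0^\infty\ell_j(t)\,dt,$$
where
$$\ell_j(t)=\mathbb E\big(q'-|H\cap C_j(t)|\big)^+-\big(q-w(C_j(t))\big)^+ .$$
We bound $\ell_j(t)$ in four cases, with $4\le g\le G$.

1. $t\ge8\tau_j$. By (8), $\ell_j(t)=0$.

2. $t\ge(1+2^{2-g})\tau_j$. Take $\lambda=1$ in Lemma 7. Then $C_j(\tau_j)\subseteq W\subseteq C_j(t)$, so $w(W)\ge q$. Hence $\ell_j(t)\le\mathbb E(w(W)-|H\cap W|)^+\le d_g$.

3. $t\le(1-2^{2-g})\tau_j$. Take $\lambda=1-2^{2-g}$. Then $C_j(t)\subseteq W$, and all assets of $W$ have price below $\tau_j$, so $w(W)<q$. Using $q'\le q$, the identity $x^+=x+(-x)^+$, and $\mathbb E|H\cap C_j(t)|=w(C_j(t))$, we get
$$\ell_j(t)\le\mathbb E\big(|H\cap C_j(t)|-q\big)^+\le\mathbb E\big(|H\cap W|-w(W)\big)^+\le d_g .$$

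4. $|t-\tau_j|<2^{2-G}\tau_j$. This range has length at most $2\tau_j/n$, and $\ell_j(t)\le n$.

Using the smallest applicable $g$ for each $t$, we obtain
$$\int_0^\infty\ell_j(t)\,dt\le\tau_j\Big(8d_4+\sum_{g=5}^G2^{3-g}d_g+2\Big)=O(\tau_j),$$
because $\sum_gg^{3/2}2^{-g/2}$ converges. By Lemma 2, $\mathbb EF_{q'}(H)\ge(1-O(1/k))\,\mathrm{LP}$.

The plan of Step 4 sells $k+q-q'$ assets in every scenario, and the number sold in each stage does not depend on the scenario. The larger stage has at least $k/2$ sales. Canceling at most six of its cheapest sales loses at most the fraction $12/k$ of the revenue. The resulting plan sells exactly $k$ assets. $\square$

A tight example comes from the construction of Proposition 1, applied with $B=8$ to the unsatisfiable formula consisting of all eight clauses on three variables. Its system of equations has a fractional solution: give the clause slacks the value $\frac34$ and all other unknowns the value $\frac12$. By Lemma 3, $\mathrm{LP}=U$, while $\mathrm{OPT}\le U-\kappa$ for some $\kappa>0$. Adding padding assets as in Theorem 1 preserves both statements and gives $U=\Theta(k)$. Hence $\mathrm{OPT}/\mathrm{LP}=1-\Omega(1/k)$ for all large $k$.

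The factor assumption cannot be dropped. Let $n=4s$, $k=3s$ and $r_i=\frac34$. In the second stage, let a uniformly random half of the assets have price 0 and the others price 1. Apply Lemma 3 with all thresholds equal to $\frac12$. Then $\rho_i=r_i$, and $w\equiv\frac12$ attains $U=5s/2$. For a held set $H$, the number of its assets with price 0 is hypergeometric. If $s\le|H|\le3s$, it is asymptotically normal with variance $\Theta(s)$. If $|H|>3s$, its mean exceeds $q=s$ by more than $s/2$. In both cases its expected distance from $q$ is $\Omega(\sqrt s)$, and $\Delta_j$ is half of that distance. Thus $\mathrm{OPT}/\mathrm{LP}=1-\Omega(1/\sqrt k)$.

**Corollary 1.** *As $k\to\infty$, the infimum of $\mathrm{OPT}/\mathrm{LP}$ over one-factor instances with $k$ sales is $1-\Theta(1/k)$.*
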